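# Polylogarithmic dimension suffices to synchronize randomly initialized Kuramoto oscillators under vertex-transitive and diffusive digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a digraph with a spanning tree, $m$ identical Kuramoto oscillators on the unit sphere of $\mathbf R^n$ synchronize exponentially if they start in an open hemisphere. Independent uniform initial states are unlikely to meet this condition unless $n$ is at least about $m/2$. In this paper, $n\ge C\log^3m$ is proved to give exponential synchronization with high probability for two classes of digraphs, both of which include slowly mixing networks. The first consists of the strongly connected vertex-transitive digraphs with polynomially bounded weight ratios. The second consists of the digraphs satisfying a Harnack inequality and a mean-square displacement bound, with $C$ depending on the constant in these conditions. It requires no symmetry and contains inhomogeneous lattices. For the first class, $n\ge C\varepsilon^{-2}\log^5(m/\varepsilon)$ also implies that, with high probability, every oscillator stays within $\varepsilon$ of a rescaled linear consensus trajectory for all time.

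## 1 Introduction

The Kuramoto model [10] describes how coupled phase oscillators come to agree. Its high-dimensional version, studied by Olfati-Saber [14] and Lohe [12], places the oscillators on the unit sphere $S^{n-1}\subset\mathbf R^n$. For identical oscillators it reads

$$\dot r_i=\Omega r_i+\sum_{j=1}^m a_{ij}\big(r_j-(r_i^{\mathrm T}r_j)r_i\big),\qquad i=1,\dots,m,\tag{1}$$

where $\Omega$ is skew-symmetric and $A=(a_{ij})$ is the nonnegative adjacency matrix of a digraph.

For connected undirected graphs and $n\ge3$, Markdahl, Thunberg and Gonçalves [13] proved synchronization from almost every initial state. Their proof uses the gradient structure and does not bound the synchronization time. For digraphs with a spanning tree, Lageman and Sun [11] proved synchronization from an open hemisphere. Zhang and Zhu [18] showed that this convergence is exponential, using a matrix Riccati equation for the synchronization errors. Sidorenko and Thunberg [15] recently showed, for the discrete-time model with $n=2,3$, that strongly connected digraphs can have attracting motions that never synchronize.

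It is therefore natural to ask when *most* initial states synchronize. By Wendel's theorem [16], $m$ independent uniform points lie in an open hemisphere with probability $2^{1-m}\sum_{q<n}\binom{m-1}{q}$. This tends to zero as $m\to\infty$ if $n/m$ stays below a constant smaller than $1/2$. The hemisphere condition thus says little about large networks.

The Riccati equation of [18] does not contain $n$, and random states in high dimension are nearly orthogonal. This suggests comparison with the solution that starts from orthogonal states. Such a comparison was made for all-to-all attention dynamics in [7]. On lattices, the orthogonal solution is the $n=\infty$ solution of phase-ordering kinetics, which predicts ordered regions of radius $\sqrt t$ [2]. Related rigorous results include the large-$n$ limit of the noisy lattice model [17] and uniform-in-time mean-field estimates for the complete graph [4]. For slowly mixing networks, however, a Gronwall estimate is of little use: the initial inner products have size $n^{-1/2}$, and the comparison must last for a time polynomial in $m$.

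In this paper, the following statements are proved to hold with high probability for independent uniform initial states.

- For strongly connected vertex-transitive digraphs with mixing time $\tau$, exponential synchronization is achieved if $n\ge C\log^3(m\tau)$ (Theorem 3.1). Only the logarithm of $\tau$ enters, and it is $O(\log m)$ when the weight ratios are polynomially bounded.
- For $K$-diffusive digraphs (Definition 2.2), it is achieved if $n\ge C(K)\log^3m$. Moreover, at every time $t$, all oscillators within graph distance $\sqrt t/10$ of each other are positively correlated (Theorem 3.2).
- For the first class, if $n\ge C\varepsilon^{-2}\log^5(m\tau/\varepsilon)$, the whole trajectory is given by an explicit formula up to an error $\varepsilon$ (Theorem 3.3).

The proofs write (1) as a linear system with a random potential. Its transition matrix is shown to concentrate as long as the potential can be increased by a fixed percentage without causing more than polynomial growth. That property is then verified for the two classes.

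Section 2 contains the preliminaries and the problem statement. Section 3 proves the main results, Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries and Problem Statement

Let $\mathcal G$ be a weighted digraph on $\{1,\dots,m\}$, where $a_{ij}>0$ means that $i$ receives the state of $j\ne i$. Assume $m\ge2$ and $n\ge3$. The Laplacian is given by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$, and $P(t)=\mathrm e^{-Lt}$. After passing to a rotating frame and rescaling time, we assume throughout that

$$\Omega=0,\qquad \max_i\sum_ja_{ij}=1 .$$

As in [18], put $e_{ij}=1-r_i^{\mathrm T}r_j$ and $E=(e_{ij})$. Then (1) becomes

$$\dot r_i=-(Lr)_i+\alpha_ir_i,\qquad \alpha_i=\sum_ja_{ij}e_{ij}=\tfrac12\sum_ja_{ij}\|r_j-r_i\|^2\in[0,2].\tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm of a matrix. The $i$th row of a matrix $Q$ is $Q_i$. Inequalities between vectors or matrices are entrywise, as are products of column vectors in $\mathbf R^m$. *Exponential synchronization* means that all $\|r_i(t)-r_j(t)\|$ decay exponentially.

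**Lemma 2.1** (Theorem 3.3 of [18]). *If $\mathcal G$ has a directed spanning tree and the states lie in an open hemisphere at some time, then exponential synchronization is achieved.*

For a continuous $w(t)\in\mathbf R^m$, let $\Phi^w(t,s)$ be the transition matrix of $\dot y=-Ly+wy$, and put $\Phi^w(t)=\Phi^w(t,0)$. Let $X$ be the Markov chain that jumps from $j$ to $l$ at rate $a_{jl}$, with expectation $\mathbf E_i$ when $X_0=i$. The Feynman–Kac formula is

$$(\Phi^w(t,s)f)_i=\mathbf E_i\Big[\exp\Big(\int_0^{t-s}w_{X_u}(t-u)\,du\Big)f_{X_{t-s}}\Big].\tag{3}$$

Thus $\Phi^w$ is nonnegative and increasing in $w$. Nonnegativity gives the comparison principle: if $\dot y\le-Ly+wy+g$ almost everywhere, then

$$y(t)\le\Phi^w(t,s)y(s)+\int_s^t\Phi^w(t,u)g(u)\,du,$$

and the same holds with both inequalities reversed. We call $y$ a *supersolution for $w$* if $\dot y\ge-Ly+wy$.

Write $\Phi=\Phi^\alpha$. By (2),

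$$r_i(t)=\sum_k\Phi_{ik}(t,s)r_k(s),\qquad \Phi(t,s)\ge P(t-s).\tag{4}$$

The row sums of $\Phi(t,s)$ are at least one. Hence a common positive lower bound on all $v^{\mathrm T}r_i$, or on all $r_i^{\mathrm T}r_j$, persists at later times.

The initial state $x=r(0)$ is drawn from the uniform probability measure $\mathbb P$ on $\mathcal M=(S^{n-1})^m\subset\mathbf R^{mn}$. Lipschitz constants refer to the Euclidean distance. For a row vector $v$, write $vx=\sum_kv_kx_k$. For deterministic $v,v'$ we have $\mathbb E[(vx)^{\mathrm T}(v'x)]=vv'^{\mathrm T}$.

**Lemma 2.2.** (i) *If $F:\mathcal M\to\mathbf R$ is $\lambda$-Lipschitz, then*

$$\mathbb P(|F-\mathbb EF|>s)\le2\mathrm e^{-(n-2)s^2/(2\lambda^2)},\qquad \operatorname{Var}F\le\frac{\mathbb E\|\nabla F\|^2}{n-1}.$$

(ii) *Let $F$ be measurable with a median $F^\circ$, and $\lambda$-Lipschitz on a set $\mathcal A$ with $\mathbb P(\mathcal A)\ge3/4$. Then, with absolute constants $C,c>0$,*

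$$\mathbb P(\mathcal A\cap\{|F-F^\circ|>s\})\le C\mathrm e^{-cns^2/\lambda^2}.$$

**Proof.** Part (i) is standard [1], since $\mathcal M$ has Ricci curvature $n-2$ and spectral gap $n-1$. For (ii), extend $F|_{\mathcal A}$ to a $\lambda$-Lipschitz function $\tilde F$. Both $\{\tilde F\ge F^\circ\}$ and $\{\tilde F\le F^\circ\}$ have probability at least $1/4$. So (i) gives $|\mathbb E\tilde F-F^\circ|\le C\lambda/\sqrt n$, and a second application of (i) gives the claim. $\square$

**Definition 2.1.** An *automorphism* of $\mathcal G$ is a permutation of the nodes that preserves all weights. The digraph is *vertex-transitive* if any node can be mapped to any other by an automorphism. In that case $P(t)$ is doubly stochastic and $\sigma(t)=\|P_i(t)\|$ does not depend on $i$. If $\mathcal G$ is also strongly connected, its *mixing time* $\tau$ is the least $t\ge1$ with $\frac1{2m}\le P_{ij}(t)\le\frac3{2m}$ for all $i,j$.

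**Remark 2.1.** Suppose the ratios of the positive weights of such a digraph are at most $\kappa$, so that each is at least $1/(\kappa m)$. For a unit vector $y\perp\mathbf 1$, the Cauchy inequality along a path between its extreme entries gives $y^{\mathrm T}Ly\ge1/(2\kappa m^3)$. Therefore $\tau\le2\kappa m^3\log(2m)$, and $\log(m\tau)=O(\log(m\kappa))$.

**Definition 2.2.** Let $K\ge1$ be an integer. Suppose the underlying undirected graph of $\mathcal G$ is connected, with graph distance $d(i,j)$. The digraph is *$K$-diffusive* if

- (D1) $P_j(t)\le KP_i(t')$ whenever $t\ge1$, $2t\le t'\le4t$ and $d(i,j)\le\sqrt t$;
- (D2) $\sum_jP_{ij}(t)\,d(i,j)^2\le Kt$ for all $i$ and all $t\ge0$.

Condition (D1) is a Harnack inequality, and it implies strong connectivity. Both conditions concern only the linear consensus system.

The problem is to find dimensions $n$, much smaller than $m$, for which (2) achieves exponential synchronization with probability close to one.

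## 3 Exponential synchronization from random initial states

**Definition 3.1.** A solution of (2) is *regular on $[0,t]$* if, for all $s\le t$,

- (R1) $\frac12\le\|\Phi_i(s)\|\le3$ for all $i$;
- (R2) $(\Phi(s)\mathbf 1)_i\le2(\Phi(s)\mathbf 1)_j$ whenever an automorphism maps $i$ to $j$.

For $B,T\ge1$, the digraph is *$B$-subcritical on $[0,T]$* if, for every $t\le T$, every solution regular on $[0,t]$ satisfies

$$\Phi^{(1+1/B)\alpha}(t)\mathbf 1\le(mT)^B\mathbf 1.$$

Note that (R1) implies $1\le(\Phi(s)\mathbf 1)_i\le3\sqrt m$.

Until Subsection 3.1, assume that $\mathcal G$ is $B$-subcritical on $[0,T]$. Fix $0<\delta\le1/2$ and put

$$\theta=\delta/m,\qquad \ell=\log(mT/\delta).$$

The positive constants $C,c$ depend only on $B$ and may change from line to line.

Fix a node $i$, a time $t\le T$, a vector $f$ with entries in $[\theta,2]$, and $w\in\{0,\alpha\}$. For $0\le s\le t$ define

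$$\phi(s)=\Phi^w(s)f,\qquad q_{jl}=\frac{\phi_l}{\phi_j},\qquad h_j=\sum_la_{jl}(\sqrt{q_{jl}}-1)^2,$$

$$\mu_j(s)=\frac{\Phi^w_{ij}(t,s)\phi_j(s)}{\phi_i(t)},\qquad \langle y\rangle_w=\int_0^t\sum_j\mu_j(s)y_j(s)\,ds .$$

Each $\mu(s)$ is a probability vector, and $\mu(t)$ is concentrated at $i$. Since $\partial_s\Phi^w(t,s)=\Phi^w(t,s)(L-\operatorname{diag}w)$, every differentiable $y$ satisfies

$$\frac d{ds}\sum_j\mu_jy_j=\sum_j\mu_j\Big[\dot y_j-\sum_la_{jl}q_{jl}(y_l-y_j)\Big].\tag{5}$$

**Lemma 3.1.** *For every continuous $w'$,*

$$\langle w'-w\rangle_w\le\log(\Phi^{w'}(t)f)_i-\log(\Phi^w(t)f)_i.\tag{6}$$

*If the solution is regular on $[0,t]$, then*

$$\langle\alpha\rangle_w+\langle h\rangle_w\le C\ell.\tag{7}$$

**Proof.** Let $y_j=\log\big((\Phi^{w'}(s)f)_j/\phi_j\big)$. Then

$$\dot y_j=w_j'-w_j+\sum_la_{jl}q_{jl}(\mathrm e^{y_l-y_j}-1).$$

Integrating (5) and using $\mathrm e^z-1\ge z$ gives (6). Now take $w'=(1+1/B)\alpha$. Since $\phi\ge\theta\mathbf 1$, subcriticality gives

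$$B^{-1}\langle\alpha\rangle_w\le\log\big(2(mT)^B/\theta\big).$$

Next apply (5) to $y=\log\phi$. The bracket equals $w_j-\sum_la_{jl}(q_{jl}\log q_{jl}-q_{jl}+1)$, and $q\log q-q+1\ge(\sqrt q-1)^2$. Hence $\langle h\rangle_w\le\langle w\rangle_w+\log(2/\theta)$, which proves (7). $\square$

Let $\Pi_j=I-r_jr_j^{\mathrm T}$. Let $J_{ik}(t)$ be the $n\times n$ matrix that maps $v$ to the derivative of $r_i(t)$ when $x_k$ moves in the direction $\Pi_k(0)v$. With $\mathbf e_k$ the $k$th basis vector, put

$$\hat\Phi_{ik}(t)=\big(\Phi(t)(\mathbf e_k+\theta\mathbf 1)\big)_i.$$

Then $\Phi\le\hat\Phi$ and $\|\hat\Phi_i-\Phi_i\|\le\delta\|\Phi_i\|$.

**Lemma 3.2.** *On the set of initial states whose solutions are regular on $[0,t]$:*

(i) *$r_i(t)$ is $3$-Lipschitz;*

(ii) *$\log(\Phi(t)f)_i$ and $\langle\alpha\rangle_0$ are $C\ell$-Lipschitz;*

(iii) $\|J_{ik}(t)-\hat\Phi_{ik}(t)\Pi_i(t)\|\le3\theta\sqrt{mn}+C\ell\,\hat\Phi_{ik}(t)$.

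**Proof.** (i) Let $r,r'$ be regular solutions starting from $x,x'$, and put $u=r-r'$. Since $u_j^{\mathrm T}r_j=-u_j^{\mathrm T}r_j'=\|u_j\|^2/2$,

$$u_j^{\mathrm T}\dot u_j=\sum_la_{jl}u_j^{\mathrm T}(u_l-u_j)+\tfrac12(\alpha_j+\alpha'_j)\|u_j\|^2.\tag{8}$$

The comparison principle gives $\|u_j(s)\|\le\sum_k\Phi^{(\alpha+\alpha')/2}_{jk}(s)\|u_k(0)\|$. By (3) and the Cauchy inequality, $(\Phi_{jk}^{(\alpha+\alpha')/2})^2\le\Phi^\alpha_{jk}\Phi^{\alpha'}_{jk}$. So (R1) yields

$$\|u_j(s)\|\le U:=3\|x-x'\|\qquad\text{for all }j\text{ and }s\le t.$$

(ii) We claim that

$$\langle\alpha-\alpha'\rangle_w\le C\ell U,\qquad w\in\{0,\alpha\}.\tag{9}$$

For $U\ge1/2$ this follows from (7). Let $U<1/2$, and put $y_j=\|u_j\|^2$ and $D_j=\sum_la_{jl}\|u_l-u_j\|^2$. By (8), the bracket in (5) equals

$$(\alpha_j+\alpha_j')y_j-D_j-\sum_la_{jl}(q_{jl}-1)(y_l-y_j).$$

Since $\alpha_j'\le2\alpha_j+D_j$, the first term is at most $3U^2\alpha_j+D_j/4$. For the last term, use

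$$|q-1|\le2|\sqrt q-1|+(\sqrt q-1)^2\tag{10}$$

and $|y_l-y_j|\le\min\{2U\|u_l-u_j\|,U^2\}$. These give

$$|q_{jl}-1|\,|y_l-y_j|\le\tfrac12\|u_l-u_j\|^2+9U^2(\sqrt{q_{jl}}-1)^2.$$

The bracket is therefore at most $U^2(3\alpha_j+9h_j)-D_j/4$. Integrating (5) and using (7), we obtain $\langle D\rangle_w\le C\ell U^2$. Finally,

$$\alpha_j-\alpha'_j\le\sum_la_{jl}(r_l-r_j)^{\mathrm T}(u_l-u_j)\le\sqrt{2\alpha_jD_j},$$

and the Cauchy inequality proves (9).

For $w=0$, the weights $\mu$ do not depend on $x$. For $w=\alpha$, inequality (6) gives

$$\log(\Phi^\alpha(t)f)_i-\log(\Phi^{\alpha'}(t)f)_i\le\langle\alpha-\alpha'\rangle_\alpha.$$

Exchanging $x$ and $x'$ completes the proof of (ii).

(iii) Take $w=\alpha$ and $f=\mathbf e_k+\theta\mathbf 1$, and put $W_j=J_{jk}-\phi_j\Pi_j$. Then $\Pi_jW_j=W_j$ and $\|W_j(0)\|\le\theta\sqrt n$. Linearizing (2) gives

$$\Pi_j\dot J_{jk}=\sum_la_{jl}(\Pi_jJ_{lk}-J_{jk})+\alpha_jJ_{jk}.$$

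We also have $\Pi_j\dot\Pi_j=-\dot r_jr_j^{\mathrm T}$ and $\dot r_j=\sum_la_{jl}\Pi_jr_l$. Hence

$$\Pi_j\dot W_j=\sum_la_{jl}(\Pi_jW_l-W_j)+\alpha_jW_j-\sum_la_{jl}\Pi_jr_l(\phi_lr_l-\phi_jr_j)^{\mathrm T}.$$

By (10) and $\|\Pi_jr_l\|\le\|r_l-r_j\|\le2$, the norm of the last sum is at most

$$\phi_j\sum_la_{jl}\|r_l-r_j\|\big(|q_{jl}-1|+\|r_l-r_j\|\big)\le\phi_j(4\alpha_j+3h_j).$$

Take the Frobenius inner product with $W_j$ and apply the comparison principle to $\|W_j\|$. This yields

$$\|W_i(t)\|\le\theta\sqrt n\,(\Phi(t)\mathbf 1)_i+\phi_i(t)\langle4\alpha+3h\rangle_\alpha,$$

and (7) proves (iii). $\square$

**Remark 3.1.** The comparison in (i) is a network analogue of the maximum principle of Jäger and Kaul [8] for harmonic maps. The fields $\phi_j\Pi_jv$ in (iii) are weighted versions of the perturbations used in [13].

The next result shows that the nonlinear flow is close to a deterministic linear map.

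**Proposition 3.1.** *Let $\mathcal G$ be $B$-subcritical on $[0,T]$. If $\delta\le c$ and $n\ge C\delta^{-2}\ell^3$, then there are deterministic matrices $M(t)$ and an event $\mathcal A$ with the following properties. The event is invariant under the automorphisms of $\mathcal G$, and*

$$\mathbb P(\mathcal A)\ge1-\mathrm e^{-c\delta^2n/\ell^2}.$$

*On $\mathcal A$, the solution is regular on $[0,T]$, and for all $i,j$ and $t\le T$,*

$$\|\Phi_i(t)-M_i(t)\|+\|r_i(t)-M_i(t)x\|+\big|r_i(t)^{\mathrm T}r_j(t)-\Phi_i(t)\Phi_j(t)^{\mathrm T}\big|\le C\delta.\tag{11}$$

**Proof.** Take an equally spaced grid $0=t_0<\dots<t_N=T$ with $N=\lceil T/\theta\rceil$. Let $M_{ik}(t_p)$ be the smallest median of $\hat\Phi_{ik}(t_p)$, and put $M(t)=M(t_p)$ on $[t_p,t_{p+1})$. Define

$$\mathcal A_p=\big\{x:\ |\log\hat\Phi_{ik}(t_{p'})-\log M_{ik}(t_{p'})|\le\delta\ \text{ for all }i,k\text{ and }p'\le p\big\}.$$

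The matrices $M(t_p)$ and the sets $\mathcal A_p$ are invariant under automorphisms. Also $\mathcal A_p=-\mathcal A_p$, since $\Phi$ is even in $x$.

Let $\gamma=Cm^2\mathrm e^{-c\delta^2n/\ell^2}$, with the constants supplied by Lemmas 2.2(ii) and 3.2(ii). The assumption on $n$ ensures $N\gamma\le\delta^2\le1/4$. We prove by induction that

$$\mathbb P(\mathcal A_p^c)\le p\gamma,\qquad \tfrac34\le\|M_i(t_p)\|\le2\ \text{ for all }i.\tag{12}$$

This is clear for $p=0$. Assume it up to $p<N$.

**Claim 1.** On $\mathcal A_p$, the solution is regular on $[0,t_{p+1}]$.

For $p'\le p$, the definition of $\mathcal A_p$ gives $\|\Phi_i(t_{p'})-M_i(t_{p'})\|\le C\delta$. The matrix $-L+\operatorname{diag}\alpha$ has absolute row sums at most $4$, so

$$\|\Phi_i(t)-\Phi_i(t_{p'})\|\le C\theta\qquad\text{on }[t_{p'},t_{p'+1}].$$

This proves (R1) for small $\delta$. Next, $\sum_k\hat\Phi_{ik}=(1+\delta)(\Phi\mathbf 1)_i$. So the ratios in (R2) are at most $\mathrm e^{2\delta}$ at time $t_{p'}$. The row sums of $\Phi$ are at least one and change by at most $C\theta\sqrt m\le C\delta$ in one step. This proves (R2) and Claim 1.

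By Claim 1 and Lemma 3.2(ii), each $\log\hat\Phi_{ik}(t_{p+1})$ is $C\ell$-Lipschitz on $\mathcal A_p$. Lemma 2.2(ii) gives $\mathbb P(\mathcal A_p\setminus\mathcal A_{p+1})\le\gamma$, which is the first part of (12). In particular $\mathcal A_{p+1}$ is nonempty, and hence $\|M_i(t_{p+1})\|\le4$.

Now fix the time $t_{p+1}$. By Lemma 3.2(i) and Kirszbraun's theorem, the restriction of $r_i$ to $\mathcal A_{p+1}$ has a $3$-Lipschitz extension to $\mathcal M$. Compose it with the projection onto the unit ball and take the odd part. The resulting map $\tilde r_i$ is odd and $3$-Lipschitz, has norm at most one, and equals $r_i$ on $\mathcal A_{p+1}$. Put $\xi_i=\tilde r_i-M_ix$.

**Claim 2.** $\mathbb E\|\xi_i\|^2\le C\delta^2$.

Almost everywhere on $\mathcal A_{p+1}$, the maps $\tilde r_i$ and $r_i$ have the same derivative. There, Lemma 3.2(iii) and $\|\Pi_i-\Pi_k(0)\|\le\sqrt2$ give

$$\begin{aligned}\|\nabla\xi_i\|^2&=\sum_k\|J_{ik}-M_{ik}\Pi_k(0)\|^2\\&\le C\big(m^2\theta^2n+\ell^2\|\hat\Phi_i\|^2+n\|\hat\Phi_i-M_i\|^2+\|M_i\|^2\big)\le C(n\delta^2+\ell^2).\end{aligned}$$

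Elsewhere $\|\nabla\xi_i\|^2\le49n$, because $\xi_i$ is $7$-Lipschitz with values in $\mathbf R^n$. Since $\xi_i$ is odd, it has mean zero. Applying the variance bound of Lemma 2.2(i) to each component gives

$$\mathbb E\|\xi_i\|^2\le C\big(\delta^2+\ell^2/n+\mathbb P(\mathcal A_{p+1}^c)\big)\le C\delta^2 .$$

This proves Claim 2.

We have $\|M_i\|^2=\mathbb E\|M_ix\|^2$ and $1-\delta^2\le\mathbb E\|\tilde r_i\|^2\le1$. So Claim 2 gives $\big|\|M_i\|-1\big|\le C\delta$, with a constant independent of $p$. For small $\delta$ this closes the induction.

Claim 2 also gives $|\mathbb E[\tilde r_i^{\mathrm T}\tilde r_j]-M_iM_j^{\mathrm T}|\le C\delta$. Both $\|\xi_i\|$ and $\tilde r_i^{\mathrm T}\tilde r_j$ are $7$-Lipschitz. The same facts hold at $t_0$ with $\tilde r_i=x_i$. Let $\mathcal A$ be the subset of $\mathcal A_N$ on which

$$\|r_i-M_ix\|\le C\delta,\qquad |r_i^{\mathrm T}r_j-M_iM_j^{\mathrm T}|\le C\delta$$

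for all $i,j$ at all grid times. This set is invariant under automorphisms, and Lemma 2.2(i) gives $\mathbb P(\mathcal A_N\setminus\mathcal A)\le CNm^2\mathrm e^{-cn\delta^2}$. Together with (12) and the assumption on $n$, this proves the probability bound. The estimates in Claim 1 and $\|\dot r_i\|\le1$ then give (11) at all times. $\square$

To find a hemisphere, we use the accumulated errors

$$Z_j(s,s')=\int_s^{s'}P_j(s'-u)\,\alpha(u)\,du .$$

For a partition $s=s_0<s_1<\dots<s_N=s'$, the semigroup property gives

$$Z_i(s,s')=\sum_{p=1}^N\sum_jP_{ij}(s'-s_p)Z_j(s_{p-1},s_p).\tag{13}$$

**Lemma 3.3.** *For any digraph, if* (R1) *holds on $[s,s']$ and $Z_j(s,s')\le1/12$, then $\|P_j(s'-s)\Phi(s)\|\ge1/4$.*

**Proof.** By variation of constants,

$$\Phi_j(s')=P_j(s'-s)\Phi(s)+\int_s^{s'}\sum_lP_{jl}(s'-u)\alpha_l(u)\Phi_l(u)\,du.$$

The left side has norm at least $1/2$, and the integral has norm at most $3Z_j(s,s')\le1/4$. $\square$

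### 3.1 The case of vertex-transitive digraphs

**Lemma 3.4.** *Every vertex-transitive digraph is $10$-subcritical on $[0,T]$ for every $T\ge1$.*

**Proof.** Consider a solution regular on $[0,t]$, and put $\chi(s)=\Phi(s)\mathbf 1$. The function $\min_j\chi_j$ is continuous and nondecreasing, with values in $[1,3\sqrt m]$. Split $[0,t]$ into at most $1+\log_2(3\sqrt m)$ intervals on each of which it at most doubles.

Let $[s,s']$ be one of them, and put $b=\min_j\chi_j(s)$. By (R2), $b\le\chi_j\le4b$ on this interval, so $\chi_j\ge\frac98(\chi_j-b/2)$. Hence $\chi-\frac b2\mathbf 1$ is a supersolution for $\frac98\alpha$, with entries in $[b/2,7b/2]$. It follows that $\Phi^{9\alpha/8}(s',s)\mathbf 1\le7\cdot\mathbf 1$. Multiplying over the intervals gives

$$\Phi^{9\alpha/8}(t)\mathbf 1\le7^{1+\log_2(3\sqrt m)}\mathbf 1\le m^{10}\mathbf 1.\qquad\square$$

**Theorem 3.1.** *There are absolute constants $C,c>0$ with the following property. Let $\mathcal G$ be strongly connected and vertex-transitive, and let $n\ge C\log^3(m\tau)$. Then, with probability at least $1-\exp(-cn/\log^2(m\tau))$, the states lie in an open hemisphere at time $C\tau\log m$ and exponential synchronization is achieved.*

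**Proof.** Put $N=\lceil12\log(3\sqrt m)\rceil$ and $T=N\tau$. By Lemma 3.4, Proposition 3.1 applies with a small absolute constant $\delta$, and then $\ell\le C\log(m\tau)$.

On $\mathcal A$, inequality (6) with $w=0$, $w'=\alpha$ and $f=\mathbf 1$ gives $Z_1(0,T)\le\log(3\sqrt m)$. By (13), there are a node $j$ and a time $s\le T-\tau$ with $Z_j(s,s+\tau)\le1/12$. By Lemma 3.3, the nonnegative row vector $v=P_j(\tau)\Phi(s)$ has norm at least $1/4$.

The definition of $\tau$ gives $P_i(\tau)\ge P_j(\tau)/3$. So $\Phi_i(s+\tau)\ge v/3$ for every $i$, by (4). Now (11) yields

$$r_i(s+\tau)^{\mathrm T}r_l(s+\tau)\ge\tfrac1{144}-C\delta>0\qquad\text{for all }i,l.$$

This bound persists, and Lemma 2.1 completes the proof. $\square$

### 3.2 The case of diffusive digraphs

Without symmetry, (R2) gives no information. We instead build positive solutions on balls of radius comparable to $\sqrt t$, one time scale after another. Confining a map locally by a Harnack inequality is an idea from the regularity theory of elliptic systems [3], and the restarting argument below is in the spirit of Khas'minskii's lemma [9].

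**Lemma 3.5.** *Let $\mathcal G$ be $K$-diffusive. There are $B\ge1$ and $\nu>0$, depending only on $K$, such that $\mathcal G$ is $B$-subcritical on $[0,T]$ for every $T\ge1$. Moreover, every solution regular on $[0,t]$ satisfies*

$$\Phi_i(t)\Phi_j(t)^{\mathrm T}\ge\nu^2\qquad\text{whenever }d(i,j)\le\sqrt t/10.\tag{14}$$

**Proof.** For an integer $N\ge100$, put

$$\nu=\frac1{4\mathrm e}K^{-\log_2(4800KN)}.$$

Since $\log(1/\nu)$ grows only logarithmically in $N$, we can fix $N=N(K)$ with

$$1600K\log(6/\nu)\le N.\tag{15}$$

All times below lie in an interval $[0,t^*]$ on which the solution is regular. Put $\bar Z(t)=\max_iZ_i(t/2,t)$. We shall show that $\bar Z(t)\le N$ throughout. For $t\le100$ this follows from $\alpha\le2$. Let $t\ge100$, assume $\bar Z(t/4)\le N$, and put $R=\sqrt t/10\ge1$.

*Step 1: a common direction on each ball.* We show that for each $i$ there is a unit row vector $v\ge0$ such that

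$$\Phi_l(s)\ge\nu v\qquad\text{for }t/2\le s\le t,\quad d(i,l)\le R+1.\tag{16}$$

Split $[t/4-t/(200K),\,t/4]$ into $24N$ intervals $[s_{p-1},s_p]$ of length $u_0=t/(4800KN)$. By (13), some $p$ satisfies

$$\sum_jP_{ij}(t/4-s_p)Z_j(s_{p-1},s_p)\le1/24.$$

By (D2) and Markov's inequality, the nodes with $d(i,j)\le R$ carry at least half of the mass of $P_i(t/4-s_p)$. One of them, say $j$, therefore has $Z_j(s_{p-1},s_p)\le1/12$. By Lemma 3.3, the vector $\tilde v=P_j(u_0)\Phi(s_{p-1})$ has norm at least $1/4$.

Take $s,l$ as in (16), and put $t'=s-s_{p-1}\in[t/4,t]$ and $u_1=\max\{u_0,1\}$. Since $P_{kk}(u)\ge\mathrm e^{-u}$, we have $P_j(u_0)\le\mathrm eP_j(u_1)$. As $t'\ge4u_1$, repeated use of (D1) at the node $j$ leads from time $u_1$ to time $t'/2$. One more use leads to the node $l$ at time $t'$, because $d(j,l)\le3R\le\sqrt{t'/2}$. In total, (D1) is used at most $\log_2(t/u_0)$ times. Hence $P_l(t')\ge4\nu P_j(u_0)$, and (4) gives $\Phi_l(s)\ge4\nu\tilde v$. This proves (16) with $v=\tilde v/\|\tilde v\|$.

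*Step 2: an exponential moment up to the exit time.* Put $\chi(s)=\Phi(s)v^{\mathrm T}$ and $\eta=\nu/6$. By (R1), $\chi\le3\cdot\mathbf 1$, so $\chi-\frac\nu2\mathbf 1$ is a supersolution for $(1+\eta)\alpha$.

Let $t/2\le s\le s'\le t$, start $X$ at $i$, and define

$$I(u)=\int_0^u\alpha_{X_z}(s'-z)\,dz,\qquad\zeta=\inf\{u:d(i,X_u)>R\}.$$

The process $\mathrm e^{(1+\eta)I(u)}\big(\chi_{X_u}(s'-u)-\nu/2\big)$ is a bounded supermartingale on $[0,s'-s]$. Stopping it at $\zeta'=\min\{\zeta,s'-s\}$ and using (16) gives

$$\mathbf E_i\,\mathrm e^{(1+\eta)I(\zeta')}\le6/\nu.\tag{17}$$

If $\zeta\le u$, then $d(i,X_u)$ or $d(X_\zeta,X_u)$ is at least $R/2$. So (D2) and the strong Markov property give, for $\lambda>0$,

$$\mathbf P_i(\zeta\le\lambda t)\le8K\lambda t/R^2=800K\lambda.\tag{18}$$

*Step 3: restarting at the exit time.* Put $b=1+\eta/2$. Let $S_1$ and $S_2$ be the suprema of $\mathbf E_iI(s'-s)=Z_i(s,s')$ and of $\mathbf E_i\mathrm e^{bI(s'-s)}$, respectively, over all $i$ and all $t/2\le s\le s'\le t$ with $s'-s\le\lambda t$. Both are finite. Restart the chain at $\zeta$, and apply Jensen's and Hölder's inequalities to (17) and (18). This gives

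$$S_1\le\log\frac6\nu+800K\lambda\,S_1,\qquad S_2\le\frac6\nu+\frac6\nu(800K\lambda)^{1-b/(1+\eta)}S_2 .$$

With $\lambda=1/(1600K)$, the first inequality gives $S_1\le2\log(6/\nu)$. Splitting $[t/2,t]$ into $800K$ equal intervals and using (13) and (15), we obtain $\bar Z(t)\le N$. By induction over the ranges $t\le100\cdot4^p$, this bound holds for all $t\le t^*$. Steps 1–3 therefore apply whenever $100\le t\le t^*$.

With a sufficiently small $\lambda=\lambda(K)$, the second inequality gives $S_2\le12/\nu$. By (3), $\Phi^{b\alpha}(t,t/2)\mathbf 1\le C(K)\mathbf 1$ for $t\ge100$. For $t\le100$ we have $\Phi^{b\alpha}(t)\mathbf 1\le\mathrm e^{400}\mathbf 1$. Multiplying over dyadic intervals gives

$$\Phi^{b\alpha}(t)\mathbf 1\le C(K)(1+t)^{C(K)}\mathbf 1,$$

which proves subcriticality for a large $B=B(K)$.

Finally, (14) follows from (16) when $t\ge100$. When $t<100$ it concerns only $i=j$ and follows from (R1). $\square$

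**Theorem 3.2.** *For every $K$ there are $C,c>0$ with the following property. Let $\mathcal G$ be $K$-diffusive, let $\Delta=\max_{i,j}d(i,j)$, and let $n\ge C\log^3m$. Then, with probability at least $1-\exp(-cn/\log^2m)$,*

$$r_i(t)^{\mathrm T}r_j(t)\ge c\qquad\text{for all }t\ge0\text{ and all }i,j\text{ with }d(i,j)\le\sqrt t/10.$$

*On this event, the states lie in an open hemisphere at time $100\Delta^2$ and exponential synchronization is achieved.*

**Proof.** Put $T=100\Delta^2\le100m^2$. By Lemma 3.5, Proposition 3.1 applies. Choose $\delta=\delta(K)$ so that the right side of (11) is at most $\nu^2/2$. Then $\ell\le C\log m$.

For $t\le T$, (11) and (14) give the asserted inequality with lower bound $\nu^2/2$. At time $T$ it holds for all pairs $i,j$, so it persists by (4). Lemma 2.1 completes the proof. $\square$

### 3.3 The explicit solution for vertex-transitive digraphs

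For a vertex-transitive digraph, define

$$\bar r_i(t)=\frac{1}{\sigma(t)}\sum_kP_{ik}(t)r_k(0),\qquad E^*(t)=\mathbf 1\mathbf 1^{\mathrm T}-\frac{P(t)P(t)^{\mathrm T}}{\sigma(t)^2}.$$

The unit vectors $P_i(t)/\sigma(t)$ solve (2) in $\mathbf R^m$ from orthonormal initial states. Thus $E^*$ is the solution of the Riccati equation of [18] with $E^*(0)=\mathbf 1\mathbf 1^{\mathrm T}-I$.

**Theorem 3.3.** *There are absolute constants $C,c>0$ with the following property. Let $\mathcal G$ be strongly connected and vertex-transitive, let $0<\varepsilon\le1/2$, and put $\ell_0=\log(m\tau/\varepsilon)$. If $n\ge C\varepsilon^{-2}\ell_0^5$, then with probability at least $1-\exp(-c\varepsilon^2n/\ell_0^4)$,*

$$\|r_i(t)-\bar r_i(t)\|\le\varepsilon,\qquad|e_{ij}(t)-e^*_{ij}(t)|\le\varepsilon\qquad\text{for all }i,j\text{ and all }t\ge0.\tag{19}$$

**Proof.** Put $\delta=c_0\varepsilon/\ell_0$ and $T=\tau\lceil\log_2(2m/\delta)\rceil$, where $c_0$ is a small absolute constant. Then $\ell\le C(\ell_0+\log(1/c_0))$, so $\delta\ell/\varepsilon$ can be made as small as required. It suffices to prove (19) with $C\delta\ell$ in place of $\varepsilon$. Proposition 3.1 applies by Lemma 3.4, and the assumption on $n$ also ensures $\ell\,\mathbb P(\mathcal A^c)\le\delta$.

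*Step 1: the potential is nearly homogeneous on average.* Put $\bar\alpha=\frac1m\sum_j\alpha_j$ and $g(t)=\int_0^t\bar\alpha\,ds$. Fix $k$, let $f=\mathbf e_k+\theta\mathbf 1$ and $\pi(t)=P(t)f$, and define

$$z_i(t)=\langle\alpha\rangle_0-g(t),$$

where the average is formed with $i,t,f$. Then

$$\Big(\frac d{dt}+L\Big)(\pi z)=(\alpha-\bar\alpha\mathbf 1)\pi,\qquad z(0)=0.\tag{20}$$

Since $P$ is doubly stochastic, $g(t)=\frac1m\sum_iZ_i(0,t)$, and $Z_i(0,t)$ is the average $\langle\alpha\rangle_0$ formed with $f=\mathbf 1$. So Lemmas 3.1 and 3.2(ii) show that $g(t)$ and $z_i(t)$ are bounded by $C\ell$ and are $C\ell$-Lipschitz on $\mathcal A$.

By transitivity and the invariance of $\mathcal A$, the number $\mathbb E[\alpha_j(s)1_{\mathcal A}]$ does not depend on $j$. The weights $\mu$ are deterministic, so $\mathbb E[z_i(t)1_{\mathcal A}]=0$. A Lipschitz extension of $z_i(t)|_{\mathcal A}$, truncated at $\pm C\ell$, thus has mean at most $C\delta$ in absolute value. Lemma 2.2(i) gives

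$$\mathbb P(\mathcal A\cap\{|z_i(t)|>C\delta\})\le2\mathrm e^{-cn\delta^2/\ell^2}.$$

By (20), $|\dot z_i|\le C\ell/\theta$ on $\mathcal A$. Take a union bound over $i$, $k$ and a time grid of mesh at most $\delta\theta/\ell$. It shows that some $x^*\in\mathcal A$ satisfies $|z_i(t)|\le\kappa:=C\delta\le1/4$ for all $i,k$ and $t\le T$.

*Step 2: identification of $M$.* Consider the solution starting from $x^*$, and put $Y^\pm_i=\pi_i(1\pm\kappa+z_i)$. Then

$$(1-2\kappa)\pi\le Y^-\le\pi\le Y^+\le(1+2\kappa)\pi.$$

By (20) and $\alpha\ge0$,

$$\dot Y^-+LY^-\ge\big(\alpha-(1+4\kappa)\bar\alpha\mathbf 1\big)Y^-,\qquad \dot Y^++LY^+\le\big(\alpha-(1-2\kappa)\bar\alpha\mathbf 1\big)Y^+.$$

The comparison principle yields

$$(1-\kappa)\mathrm e^{-(1+4\kappa)g}\Phi f\le\pi\le(1+\kappa)\mathrm e^{-(1-2\kappa)g}\Phi f.$$

Since $g\le C\ell$, this means

$$\hat\Phi_{ik}(t)=\mathrm e^{g(t)}\big(P_{ik}(t)+\theta\big)\big(1+O(\delta\ell)\big),$$

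uniformly in $i,k$ and $t\le T$. We have $\|\theta\mathbf 1\|\le\delta\sigma$, and (11) gives $\|\hat\Phi_i\|=1+O(\delta)$. Taking norms shows that $\mathrm e^g\sigma=1+O(\delta\ell)$. Using (11) again,

$$\|M_i(t)-P_i(t)/\sigma(t)\|\le C\delta\ell,\qquad t\le T.\tag{21}$$

This inequality involves only deterministic quantities.

*Step 3: times $t\le T$.* On $\mathcal A$, (11) and (21) give the bound for $e_{ij}$. By (21), the function $\|(M_i-P_i/\sigma)x\|$ has mean and Lipschitz constant at most $C\delta\ell$. It therefore exceeds $2C\delta\ell$ with probability at most $2\mathrm e^{-cn}$. A union bound and (11) give the bound for $r_i-\bar r_i$ on a time grid of mesh at most $\theta$. It extends to all $t\le T$, because $\|\dot r_i\|\le1$ and, by $|\dot\sigma|\le2\sigma$, also $\|\dot{\bar r}_i\|\le4\sqrt m$.

*Step 4: times $t\ge T$.* Since all entries of $P(\tau)$ are at least $1/(2m)$,

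$$\sum_k|P_{ik}(t)-1/m|\le2^{1-\lfloor t/\tau\rfloor}\le\delta/m.$$

Hence $e^*_{ij}(t)\le C\delta$, and each $\bar r_i(t)$ is within $2\delta$ of $m^{-1/2}\sum_kx_k$. By Step 3, all $r_i(T)$ lie in a spherical cap of radius $C\delta\ell$ about $r_1(T)$. By (4), the states stay in this cap. Both bounds follow. $\square$

**Remark 3.2.** Let $V(E)=\frac1{2m^2}\sum_{i,j}e_{ij}$, which is the total error function of [18] for these digraphs. Let $d_2(t)=(m\sigma(t)^2-1)^{1/2}$, the $L^2$ distance of the Markov chain from equilibrium. Averaging (19) gives

$$\sup_{t\ge0}\Big|2V(E(t))-\frac{d_2(t)^2}{1+d_2(t)^2}\Big|\le\varepsilon.\tag{22}$$

Under the assumptions of Theorem 3.3, synchronization therefore takes place at the $L^2$ mixing time of the linear consensus system.

## 4 Examples

**Example 4.1 (networks without symmetry).** Consider a connected undirected graph of bounded degree whose balls $\mathcal B(i,R)$ satisfy volume doubling and the Poincaré inequality:

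$$|\mathcal B(i,2R)|\le C_1|\mathcal B(i,R)|,\qquad\min_{b\in\mathbf R}\sum_{j\in\mathcal B(i,R)}(y_j-b)^2\le C_1R^2\sum_{\substack{j,l\in\mathcal B(i,2R)\\ j\sim l}}(y_j-y_l)^2 .$$

Give its edges the weights $a_{ij}=\omega_{ij}/p_i$, where $\omega_{ij}=\omega_{ji}$ and $p_i$ lie between two positive constants. Delmotte's theorem [5] gives the parabolic Harnack inequality for nonnegative solutions of $\dot y=-Ly$, together with Gaussian bounds for the associated random walk. For a finite graph, one can apply it to the product with $\mathbf Z$. The Harnack inequality for $y=P(t)\mathbf e_k$ is (D1), and the Gaussian upper bound gives (D2). So Theorem 3.2 applies, with $K$ depending only on the stated bounds. This includes cubes and tori of fixed lattice dimension with arbitrary weights of this form.

**Example 4.2 (nonreversible lattices).** On a torus $(\mathbf Z/N\mathbf Z)^D$ with fixed $D$, let $a_{i,i+e}=a_{i,i-e}$ for each coordinate vector $e$. Let these weights be bounded below by a positive constant and otherwise depend arbitrarily on $i$ and $e$. Such a digraph is in general neither reversible nor vertex-transitive. The parabolic Harnack inequality holds for its periodic lift to $\mathbf Z^D$ (see [6]), which gives (D1). The lifted chain is a martingale with bounded jumps, which gives (D2). Thus $n\ge C\log^3N$ gives exponential synchronization with high probability, and a hemisphere is reached by time $CN^2$.

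In the next two examples, let $m\to\infty$ with $n/\log^5m\to\infty$. Let $\varrho(t)=\|\frac1m\sum_ir_i(t)\|$ be the order parameter. Since $\varrho^2=1-2V(E)$, (22) shows that $\varrho^2-1/(m\sigma^2)\to0$ in probability, uniformly in time.

**Example 4.3 (directed cycle).** For $a_{i,i+1}=1$, we have $m\sigma(t)^2=\sum_{p=0}^{m-1}\mathrm e^{-2t(1-\cos(2\pi p/m))}$. Hence, for every $s>0$,

$$\varrho(sm^2)^2\to\Big(\sum_{p\in\mathbf Z}\mathrm e^{-4\pi^2p^2s}\Big)^{-1}\quad\text{in probability}.$$

**Example 4.4 (hypercube).** On $\{0,1\}^D$ with weights $1/D$, we have $m\sigma(t)^2=(1+\mathrm e^{-4t/D})^D$. Hence, for every real $s$,

$$\varrho\big(\tfrac D4(\log D+s)\big)^2\to\exp(-\mathrm e^{-s})\quad\text{in probability}.$$

The network passes from incoherence to near synchrony in a window of order $D$ around the time $\frac14D\log D$.

**Remark 4.1.** The approximation (19) requires at least logarithmic dimension. Consider the directed cycle with $n\le c\log m$ and $c$ small, and fix a unit vector $v$. Six given initial states all satisfy $v^{\mathrm T}x_k\ge0.9$ with probability at least $\mathrm e^{-Cn}$. With probability tending to one, this happens for some block of six consecutive nodes. Since $\sigma(1)<0.56$ for large $m$, some node then has $\|\bar r_i(1)\|>3/2$, while $\|r_i(1)\|=1$.

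## 5 Conclusions

Exponential synchronization from independent uniform initial states has been proved, with high probability, in dimension $C\log^3(m\tau)$ for strongly connected vertex-transitive digraphs and in dimension $C(K)\log^3m$ for $K$-diffusive digraphs. For the second class, positive correlation spreads at least diffusively. For the first, a larger polylogarithmic dimension makes the orthogonal solution of the Riccati equation accurate for all time.

The exponents $3$ and $5$ are not claimed to be optimal, and the lower bound in Remark 4.1 concerns the approximation rather than synchronization itself. The paper does not decide whether polylogarithmic dimension suffices for every digraph with a spanning tree.
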